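\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\tilde O}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\INAL}{INAL}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\sign}{sgn}
\DeclareMathOperator{\tr}{tr}

\title{Symmetry, not initial alignment, determines what\\
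gradient descent weakly learns from Gaussian initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which Boolean functions can be weakly learned by noisy
gradient descent on a fully connected network with Gaussian initialization, when
the learning rate may depend on the layer and on the step. For every
$f:\{\pm1\}^n\to\{\pm1\}$, the cost of weak learning is $(n/\cC(f))^{\Theta(1)}$,
where $\cC(f)=\max_k W^k(f)/\binom nk$ and $W^k(f)$ is the Fourier weight of $f$
at degree $k$. The lower bound is a known consequence of symmetry. We prove that
it is attained, for all targets and at all scales, by a two-layer ReLU network
with the square loss. In particular, an initial alignment between network and
target is not needed. The proof shows that oscillations at the edge of stability
turn Gaussian weight vectors into approximate sign vectors, and that the
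resulting neurons have noticeable Fourier weight at every degree.
\end{abstract}

\section{Introduction}

Which Boolean functions can a fully connected network start to learn when its
weights are drawn from the usual Gaussian law? A natural guess, going back to a
question of Abbe and Sandon~\cite{AS20}, is that gradient descent (GD) can only
amplify correlations that are present at time zero. Abbe, Cornacchia,
H\k{a}z{\l}a and Marquis~\cite{ACHM22} made this precise with the \emph{initial
alignment} (INAL), the mean squared correlation between the target and a neuron
at initialization. They proved that a target with negligible INAL is hard for
noisy GD once it is padded with dummy coordinates up to dimension $n^{1+\eta}$.
They conjectured that the full parity is hard without padding, and suggested the
INAL as a way to characterize weak learning. This leaves the following question.
\begin{quote}
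Is it the alignment at initialization that decides what GD can weakly learn from
Gaussian weights? If not, which property of the target does?
\end{quote}

One obstruction is well understood. Training a fully connected network with a
sign-symmetric initialization commutes with signed permutations of the input, so
learning $f$ is as hard as learning its orbit. Abbe and
Boix-Adser\`a~\cite{AB22} deduced that noisy GD fails when
\begin{align}\label{eq:C}
\cC(f):=\max_{0\le k\le n}\ \frac{W^k(f)}{\binom nk}
\end{align}
is negligible. They also proved a converse in the polynomial regime, using a
discrete initialization with values in $\{0,\pm1\}$. For Gaussian initialization
they obtained a characterization on the sphere, but not on the hypercube.

The two criteria are far apart. A noticeable INAL comes from the lowest Fourier
degrees, whereas $\cC$ treats degrees $k$ and $n-k$ alike. The results obtained
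since then for Gaussian weights have pointed towards the INAL. Abbe, Cornacchia,
H\k{a}z{\l}a and Kougang-Yombi~\cite{ACHK25} showed that a two-layer ReLU network
with the correlation loss learns parities of degree $n-O(1)$ from Rademacher
weights, but needs exponential time from Gaussian weights. Shoshani and
Shamir~\cite{SS25} proved a similar lower bound for every fixed parity of large
degree, and extended it to the square loss for a single neuron. These proofs rely
on the weights staying essentially Gaussian during training.

We show that the answer is nevertheless $\cC(f)$. We give one training schedule
for a two-layer ReLU network with Gaussian initialization and the square loss.
For every target and every $D$, with width $D\cdot\mathrm{poly}(n)$ and a number
of steps polynomial in the width, it learns the part of the target that lies on
\emph{all} the degrees $k$ with $\binom nk\le D$. This matches the symmetry bound
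up to a polynomial over the whole range $2^{-n}\le\cC(f)\le1$. Hence neither more
depth, nor another activation or loss, nor another sign-symmetric initialization
can give more than a polynomial gain for weak learning.

As in many positive results on feature learning (e.g.,~\cite{ABM23}), the layers
are trained one after the other. The lower bound covers such schedules, so the
two bounds hold in the same model. We do not settle what happens when all
parameters must share one constant learning rate, which is the setting in which
the result of~\cite{ACHM22} is stated.

Our strategy is to make GD find the diagonals of the hypercube before it uses the
labels. We train at the stability threshold of the output bias, so that the
residual is a large constant whose sign alternates. Each weight vector is pushed
back and forth, and two consecutive pushes almost cancel. What remains is a slow
drift that equalizes the absolute values of the coordinates. We follow this drift
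until the weight vector is close to a sign vector, and we prove that the neuron
then has inverse polynomial weight at each of the $n+1$ Fourier degrees. The rest
is a random features argument in the style of~\cite{RR08}.

Two of the underlying ideas come from elsewhere. That oscillations at the edge of
stability~\cite{CKLKT21} produce a slow drift is known from~\cite{DNL23,ABC23}.
That fourth moments reveal the orientation of a cube is the basis of independent
component analysis~\cite{FJK96}. The main difficulty here is that the gradient of
a ReLU neuron on the hypercube is piecewise constant, and its lattice effects can
be larger than the drift. We show that the noise of GD keeps these effects small.

\section{Definitions and Theoretical Contributions}

Inputs are uniform on $\{\pm1\}^n$. We write $\langle f,g\rangle=\E_x[f(x)g(x)]$,
$\|f\|^2=\langle f,f\rangle$, and $|v|$ for the Euclidean norm of a vector. As
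in~\cite{OD14}, let $\hat f(S)=\langle f,M_S\rangle$, where
$M_S(x)=\prod_{i\in S}x_i$, and let $W^k(f)=\sum_{|S|=k}|\hat f(S)|^2$. A sequence
is \emph{noticeable} if it is $\Omega(n^{-c})$ for some $c$, and \emph{negligible}
if it is $n^{-\omega(1)}$.

\begin{definition}[Initial alignment \cite{ACHM22}]
For an activation $\sigma$,
$\INAL(f,\sigma):=\E_{w,b}\big[(\E_x f(x)\sigma(w\cdot x+b))^2\big]$, where $b$
and the coordinates of $w$ are iid $\cN(0,1/n)$.
\end{definition}

\begin{definition}[Learner]\label{def:learner}
A \emph{learner} has a fully connected network $\NN(x;\theta)=G(\bW x;\psi)$ with
$E$ parameters $\theta=(\bW,\psi)$, and a loss $\ell$. The entries of $\bW$ are
initialized iid from a law symmetric about $0$, independently of $\psi$. The
learner performs $T$ steps of noisy GD,
\begin{align*}
\theta_p\leftarrow\theta_p-\gamma_{t,p}\Big(\E_x\big[\partial_{\theta_p}
\ell(\NN(x;\theta),f(x))\big]_A+\tau\xi_{t,p}\Big),
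\end{align*}
where the $\xi_{t,p}$ are iid $\cN(0,1)$ and $[\cdot]_A$ clips to $[-A,A]$. The
rates $\gamma_{t,p}\ge0$ are fixed in advance. At each step the weights of a layer
share one rate, and so do its biases. The output $F:\{\pm1\}^n\to\{\pm1\}$ is
obtained by thresholding the final network.

The learner is \emph{Gaussian} if all the parameters are initialized as
independent centered Gaussians whose variance depends only on the layer.
\end{definition}

\begin{definition}[Cost of weak learning]
The \emph{size} of a learner is the maximum of $n$, $E$, $T$, $A$, $1/\tau$ and
its learning rates. Its \emph{advantage} on $f$ is $|\E\langle f,F\rangle|$. We
let $\Cost(f)$ be the infimum of size divided by advantage over all Gaussian
learners. A sequence $(f_n)$ is \emph{weakly learnable from Gaussian
initialization} if $\Cost(f_n)=n^{O(1)}$.
\end{definition}

\begin{theorem}[Main theorem, informal]\label{thm:informal}
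For every Boolean function $f$ on $n$ bits,
\begin{align*}
\Cost(f)=\big(n/\cC(f)\big)^{\Theta(1)}.
\end{align*}
The upper bound is achieved by a two-layer ReLU network with the square loss. In
particular, $(f_n)$ is weakly learnable from Gaussian initialization if and only
if $W^{\le k}(f_n)+W^{\ge n-k}(f_n)$ is noticeable for some constant $k$.
\end{theorem}

\begin{remark}
The positive result goes beyond weak learning. For every $d\le n$, parities of
degree $d$ are learned to error $\eps$ with resources polynomial in $n$,
$\binom nd$ and $1/\eps$. The product of the full parity with any Boolean function
of constant degree is learned in polynomial time.
\end{remark}

\begin{remark}
Our learner never needs to clip. Without clipping, its initialization and its
updates commute with all rotations of $\bR^n$. It therefore has no built-in
knowledge of the coordinate axes, and has to extract them from the input
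distribution.
\end{remark}

\section{Formal Results}

Let $C_0$ and $C$ be large absolute constants, chosen in this order, and let $n$
be large enough. Given $0<\eps\le1/n$ and $1\le D\le2^n$, set
\begin{align*}
m=\lceil D\eps^{-2C}\rceil,\qquad L=C_0\log n,\qquad
\tau_0=\tfrac12\sqrt L\,n^{-1.6},\qquad T_1=6\lceil n^{1.2}\log^3n\rceil .
\end{align*}
Fix any $\Lambda\in[1,\sqrt m]$. The network and its initialization are
\begin{align}\label{eq:net}
\NN(x)=a_0+\sum_{j=1}^m a_j\ReLU(w_j\cdot x+b_j),\qquad
w_{ji},b_j\sim\cN\Big(0,\frac1n\Big),\quad
a_j\sim\cN\Big(0,\frac{\Lambda^2}{m^2}\Big),
\end{align}
with all parameters independent and $a_0$ distributed like the other $a_j$. The
choice $\Lambda=\sqrt m$ gives the normalized Gaussian initialization in both
layers, and $\Lambda=1$ gives the mean-field one. We run noisy GD on
$\frac12\|\NN-f\|^2$ with noise level $\tau=\Lambda^2\tau_0$ and the following
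schedule. Rates that are not mentioned are zero.
\begin{itemize}
\item[] \textbf{Stage 0.} One step on the output bias $a_0$, with rate
$\gamma_0=\Lambda m/(\tau\eps^2)$.
\item[] \textbf{Stage 1.} $T_1$ steps, with rate $2$ on $a_0$ and rate
$2/\Lambda^2$ on $w_1,\dots,w_m$.
\item[] \textbf{Stage 2.} $m^9$ steps on the output layer $(a_0,\dots,a_m)$, with
rate $m^{-4}$.
\end{itemize}

\begin{theorem}\label{thm:main}
For every $f:\{\pm1\}^n\to[-1,1]$, with probability at least $1-\eps$ the trained
network satisfies
\begin{align*}
\|\NN-f\|^2\le\sum_{k:\ \binom nk>D}W^k(f)+\eps .
\end{align*}
This holds without clipping, and also with any overflow range $A\ge m^{20}$.
\end{theorem}

The matching lower bound is due in substance to~\cite{AB22}, which builds
on~\cite{AS20}. Appendix~\ref{app:cor} repeats the short argument, to check that
it covers Definition~\ref{def:learner}.

\begin{theorem}[after \cite{AB22}]\label{thm:lower}
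The advantage of any learner, Gaussian or not, on a Boolean function $f$ is at
most $\sqrt{\cC(f)}\,\big(1+A\sqrt{TE}/\tau\big)$.
\end{theorem}

\begin{corollary}\label{cor:cost}
There is an absolute constant $C'$ such that, for all large $n$ and all
$f:\{\pm1\}^n\to\{\pm1\}$,
\begin{align*}
\Big(\frac{n}{4\,\cC(f)}\Big)^{1/7}\le\Cost(f)\le\Big(\frac n{\cC(f)}\Big)^{C'}.
\end{align*}
Hence $(f_n)$ is weakly learnable from Gaussian initialization if and only if
$W^{\le k}(f_n)+W^{\ge n-k}(f_n)$ is noticeable for some constant $k$.
\end{corollary}

This identifies exactly what a negligible INAL implies. The $N$-extension of $f_n$
is the same function viewed on $N\ge n$ inputs.

\begin{corollary}\label{cor:inal}
Let $(f_n)$ be Boolean functions with negligible $\INAL(f_n,\ReLU)$.
\begin{enumerate}
\item[i)] $(f_n)$ is weakly learnable from Gaussian initialization if and only if
$W^{\ge n-k}(f_n)$ is noticeable for some constant $k$.
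\item[ii)] If $N=n^{O(1)}$ and $N-n\to\infty$, the $N$-extension of $f_n$ is not
weakly learnable.
\item[iii)] The condition $N-n\to\infty$ cannot be dropped. The full parity has
$\INAL(M_{[n]},\ReLU)\le2^{-n}$, but for every fixed $r\ge0$ its
$(n+r)$-extension is learned to any inverse polynomial error by a Gaussian learner
of polynomial size.
\end{enumerate}
\end{corollary}

Part ii) uses only the lower bound, and is implicit in~\cite{ACHM22,AB22}.

\section{Proof of Main Theorem}

The notation $\tO$ hides powers of $\log n$ and constants that may depend on
$C_0$. Error terms in vector identities are meant coordinatewise, and so are
powers of vectors. An event holds \emph{with overwhelming probability} (w.o.p.) if
its complement has negligible probability. All such bounds are uniform, so we may
intersect polynomially many of these events. The letter $c$ denotes positive
absolute constants.

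The proof is built around the following process, which involves one neuron and no
labels.

\begin{definition}[Free neuron]
Let $\nu=2\tau_0\sqrt n=\sqrt L\,n^{-1.1}$. The \emph{free neuron} with step
$h\in\bR$ and bias $\beta\in\bR$ starts from $z_0\sim\cN(0,I_n)$ and evolves by
\begin{align}\label{eq:free}
z_{t+1}=z_t+(-1)^th\,g(z_t)+\nu\xi_t,\qquad
g(z):=\sqrt{\pi n/2}\;\E_x[x\sign(z\cdot x+\beta)],
\end{align}
where the $\xi_t$ are iid $\cN(0,I_n)$. We call $(h,\beta)$ \emph{admissible} if
$n^{-0.1}\le|h|\le2n^{-0.1}$ and $n^{-3}\le|\beta|\le2n^{-3}$.
\end{definition}

The map $g$ commutes with signed permutations of the coordinates, so the law of
$z_t$ is invariant under them.

\paragraph{Proof Outline of Theorem~\ref{thm:main}.}
\begin{enumerate}
\item An admissible free neuron ends close to a sign vector
(Proposition~\ref{prop:flat}).
\item It then has noticeable weight at every Fourier degree
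(Proposition~\ref{prop:spectrum}).
\item In Stage 1, many hidden units can be coupled with independent free neurons,
whatever the target is (Proposition~\ref{prop:couple}).
\item By symmetry, the kernel of these units is diagonal in the Fourier basis. Its
eigenvalue at degree $k$ is at least $\eps^{O(1)}/\binom nk$, which is enough for
Stage 2.
\end{enumerate}

\begin{proposition}\label{prop:flat}
Let $(h,\beta)$ be admissible. W.o.p., $z_{T_1}$ has the same signs as
$z_{T_1-1}$, and $|z_{T_1,i}|=\bar z(1+e_i)$ for all $i$, where
\begin{align*}
\bar z=1+o(1),\qquad\sum_ie_i=0,\qquad\max_i|e_i|=\tO(n^{-1/2}),\qquad
L/3\le|e|^2\le2L .
\end{align*}
\end{proposition}

\begin{proposition}\label{prop:spectrum}
There is a constant $C_1=C_1(C_0)$ such that, for admissible $(h,\beta)$, the
function $\phi(x)=n^{-1/2}\ReLU(z_{T_1}\cdot x+\beta)$ satisfies w.o.p.
\begin{align}\label{eq:rich}
\|\phi\|\le2\qquad\text{and}\qquad W^k(\phi)\ge n^{-C_1}\ \text{ for all }
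0\le k\le n .
\end{align}
\end{proposition}

\begin{proposition}\label{prop:couple}
Let $m'=\lceil D\eps^{-C}\rceil$. Stages 0 and 1 can be coupled with a random
variable $B$, independent of the initialization, and with free neurons
$z^{(1)},\dots,z^{(m')}$ with parameters
\begin{align*}
h_j=-\sqrt{2/\pi}\;a_jB/\Lambda^2,\qquad\beta_j=\sqrt n\,b_j,
\end{align*}
so that the triples $(h_j,\beta_j,z^{(j)})$ are iid given $B$, and the following
holds with probability $1-O(\eps^2)$. We have $1\le|B|/(\Lambda m)\le\eps^{-4}$,
and at the end of Stage 1,
\begin{enumerate}
\item[a)] $\sqrt n\,w_j=z^{(j)}_{T_1}$ for all $j\le m'$;
\item[b)] $|a_0|\le2|B|$, and $|a_j|\le\Lambda/(m\eps)$ and
$|w_j|+|b_j|\le\eps^{-7}$ for all $1\le j\le m$.
\end{enumerate}
\end{proposition}

Propositions~\ref{prop:flat} and~\ref{prop:spectrum} carry most of the work. We
outline their proofs here and give them in full in Appendices~\ref{app:flat}
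and~\ref{app:spectrum}.

\paragraph{Proofs of Propositions~\ref{prop:flat} and~\ref{prop:spectrum}
(outline).}
When the coordinates of $z$ are not close to a lattice, $g(z)$ equals
$\sqrt n\,z/|z|$ plus a cubic correction of order $1/n$. Over two steps
of~\eqref{eq:free} the main terms cancel. Each coordinate then follows a noisy
discretization of $\dot u=\lambda u-u^3$, with a common $\lambda$, and this drives
the coordinates to $\pm1$. To exclude lattice structure, we show that the noise
maintains many pairs of coordinates at every small distance. The noise level is
chosen to balance two needs. It must make the lattice effects smaller than the
drift, and it must keep $|e|^2=O(\log n)$.

At the end, the average of $\phi$ over permutations of the input behaves like a
ReLU of $\sum_ix_i$ smoothed by a Gaussian of variance $|e|^2$. Each Fourier degree
is carried by a frequency $\omega\le\pi/2$. The smoothing damps that frequency by
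$\exp(-|e|^2\omega^2/2)$, which is only an inverse polynomial.

\subsection{Proof of Proposition~\ref{prop:couple}}

\emph{Stage 0.} Given the initialization, the new value of $a_0/(\gamma_0\tau)$ is
Gaussian with variance $1$ and mean $\E_xf/\tau+\Delta$, where
$\Delta=a_0/(\gamma_0\tau)-\E_x\NN/\tau$ is evaluated at initialization. The $a_j$
are independent and centered, so $\E|\Delta|=O(m^{-1/2}/\tau_0)=O(\eps^2)$. Hence,
except with probability $O(\eps^2)$, we may take the new value of $a_0$ to be
$B:=\gamma_0\tau Z$, where $Z\sim\cN(\E_xf/\tau,1)$ is independent of the
initialization. With probability $1-O(\eps^2)$ we have
$\eps^2\le|Z|\le\eps^{-2}$, which is the claimed range for $B$.

\emph{The residual alternates.} Since $\log m\le n+2C\log(1/\eps)+1$ and
$\eps\le1/n$, with probability $1-O(\eps^2)$ every Gaussian used in the
initialization and in Stage 1 is at most $1/\eps$ times its standard deviation.
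Work on this event, and count time from the start of Stage 1. We show by induction
that
\begin{align}\label{eq:residual}
\|\NN^t-f-(-1)^tB\|\le\Lambda^2\eps^{-10}\qquad(0\le t\le T_1).
\end{align}
The right-hand side is at most $|B|$. The gradient with respect to $w_j$ is
\begin{align}\label{eq:grad}
a_j\,\E_x\big[(\NN-f)(x)\,\one\{w_j\cdot x+b_j>0\}\,x\big].
\end{align}
By Bessel's inequality its norm is at most $|a_j|\,\|\NN-f\|$. So,
if~\eqref{eq:residual} holds before time $t$, each gradient step has moved $w_j$ by
at most $4|a_jB|/\Lambda^2\le4\eps^{-5}$. As $T_1\le\eps^{-1.5}$, we get
$|w_j|+|b_j|\le\eps^{-7}$ up to time $t$. Therefore $H:=\NN-a_0$ satisfies
$\|H\|\le\Lambda\eps^{-8}$ up to time $t$. The output bias is updated by
\begin{align*}
a_0\leftarrow-a_0-2\,\E_x[H-f]-2\tau\xi .
\end{align*}
Hence $|a_0^t-(-1)^tB|\le2T_1(\Lambda\eps^{-8}+1+\tau/\eps)$. This
proves~\eqref{eq:residual} at time $t$, and also b).

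\emph{Coupling.} Suppose that $\NN^t-f$ is replaced by $(-1)^tB$
in~\eqref{eq:grad}. Almost surely
$\E_x[\one\{w\cdot x+b>0\}x]=\frac12\E_x[x\sign(w\cdot x+b)]$, so $\sqrt n\,w_j$
then follows~\eqref{eq:free} exactly, with parameters $(h_j,\beta_j)$.
By~\eqref{eq:residual} and Bessel's inequality, the replacement changes the mean of
one update of $w_j$ by at most $2|a_j|\eps^{-10}\le2\eps^{-11}m^{-1/2}$. The update
is Gaussian with covariance $(2\tau_0)^2I$. Couple the true and the modified
updates of $(w_1,\dots,w_{m'})$ maximally at each step. The probability that they
separate while the above bounds hold is at most
\begin{align*}
T_1\,\frac{2\eps^{-11}\sqrt{m'/m}}{2\tau_0}=O(\eps^{C/2-15})=O(\eps^2).
\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Theorem~\ref{thm:main}}

Condition on a value of $B$ in the range of Proposition~\ref{prop:couple}. Let
$\phi_j(x)=n^{-1/2}\ReLU(z^{(j)}_{T_1}\cdot x+\beta_j)$ for $j\le m'$, and let
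$\chi_j$ be the indicator that $\phi_j$ satisfies~\eqref{eq:rich}. The variable
$a_jB/\Lambda^2$ is a centered Gaussian with standard deviation in
$[1,\eps^{-4}]$, and $\beta_j$ is an independent standard Gaussian. So
$(h_j,\beta_j)$ is admissible with probability at least $c\,\eps^4n^{-3.1}$.
Proposition~\ref{prop:spectrum} gives $\E\chi_j\ge\eps^8$.

\emph{The kernel.} Define $\cK u=\E[\chi_1\langle\phi_1,u\rangle\phi_1]$. The law
of $\phi_1$ and condition~\eqref{eq:rich} are invariant under signed permutations
of the input. Sign flips give $\E[\chi_1\hat\phi_1(S)\hat\phi_1(S')]=0$ for
$S\ne S'$. Permutations show that $\E[\chi_1\hat\phi_1(S)^2]$ depends only on
$|S|$. Thus
\begin{align}\label{eq:eigen}
\cK M_S=\lambda_{|S|}M_S,\qquad
\lambda_k=\frac{\E[\chi_1W^k(\phi_1)]}{\binom nk}\ge\frac{\eps^{C_1+8}}{\binom nk}.
\end{align}

\emph{A good output layer.} Let $f_D$ be the projection of $f$ on the degrees with
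$\binom nk\le D$, and let $u=\cK^{-1}f_D$. Put
$a_j^*=\chi_j\langle\phi_j,u\rangle/m'$ for $1\le j\le m'$, and let all other
coordinates of $a^*\in\bR^{m+1}$ be zero. Then $\sum_ja_j^*\phi_j$ is an average of
$m'$ iid functions with mean $\cK u=f_D$. If $C\ge C_1+14$, we get
\begin{align*}
\E|a^*|^2=\frac{\langle u,\cK u\rangle}{m'}\le\frac{D\eps^{-C_1-8}}{m'}\le\eps^6,
\qquad
\E\Big\|\sum_ja_j^*\phi_j-f_D\Big\|^2\le4\eps^6 .
\end{align*}
Combine Markov's inequality with Proposition~\ref{prop:couple}. With probability
$1-O(\eps^2)$, at the end of Stage 1 the bounds in b) hold, and there is an output
layer $a^*$ with $|a^*|\le1$ whose network is within $\eps^2$ of $f_D$.

\emph{Stage 2.} The loss is now a convex quadratic in $a=(a_0,\dots,a_m)$. By b),
its Hessian $Q$ has trace at most $m^2$, and the starting point is within distance
$m^2$ of $a^*$. Let $\gamma=m^{-4}$ and $T=m^9$. The iteration is affine, so the
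final network is the sum of the network $\NN'$ produced by noiseless GD and a noise
term $\NN''$. The standard bound for GD on a smooth convex function gives
\begin{align*}
\|\NN'-f\|^2\le\big(\|f-f_D\|+\eps^2\big)^2+\frac{m^4}{\gamma T}
=\|f-f_D\|^2+O(\eps^2).
\end{align*}
For the noise term,
\begin{align*}
\E\|\NN''\|^2=\gamma^2\tau^2\sum_{s<T}\tr\big(Q(I-\gamma Q)^{2s}\big)
\le\gamma\tau^2(m+1)\le\frac2m .
\end{align*}
So $\|\NN''\|\le\eps^2$ with probability $1-O(\eps^2)$. Altogether
$\|\NN-f\|^2\le\|f-f_D\|^2+O(\eps^2)$ with probability $1-O(\eps^2)$. This implies
the claim, because $\eps\le1/n$.

It remains to check the overflow range. With probability $1-O(\eps^2)$, all the
standard Gaussian vectors of Stage 2 have norm at most $m$. Each step then
increases $|a|$ by at most $\gamma(\sqrt{\tr Q}+\tau m)\le2m^{-2}$, so
$|a|\le m^8$ throughout. Together with the bounds from the proof of
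Proposition~\ref{prop:couple}, this keeps every per-sample gradient coordinate
below $m^{20}$ in all three stages. \hfill\qedsymbol

\begin{remark}
For $\eps=1/n$, the bound~\eqref{eq:eigen} is optimal up to a factor $n^{O(1)}$,
simultaneously for all $k$. Indeed, any random feature of norm at most $2$ whose
law is invariant under signed permutations has $\lambda_k\le4/\binom nk$. For the
coupled neurons, \eqref{eq:eigen} gives
$\E\langle f,\phi_1\rangle^2\ge n^{-O(1)}\cC(f)$ for every $f$. In this sense,
$\tO(n^{1.2})$ steps of GD create all the alignment that symmetry allows.
\end{remark}

\section{Conclusion and Future Work}

For Boolean targets and uniform inputs, weak learning from Gaussian initialization
is governed by $\cC(f)$. The initial alignment can be exponentially smaller,
because training can reshape the weights using the input distribution alone. Any
general lower bound that goes beyond symmetry must therefore restrict the loss, the
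learning rates or the noise.

Several questions remain. The first is whether the characterization holds for a
standard network with a single constant learning rate. The second is whether the
injected noise, which we use to control lattice effects, can be removed. The third
is to find the optimal exponent in Corollary~\ref{cor:cost}. Our constants are
large, and the schedule is not meant as a practical method.

\appendix

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

For $z\in\bR^n$ write $\mu_p(z)=\frac1n\sum_iz_i^p$, $\rho=\mu_2(z)^{1/2}$ and
$y=z/\rho$. Let $\Omega=n^{0.9}$, and let $J=T_1/2$ be the number of double steps.
W.o.p.\ we have $\max_i|\xi_{t,i}|\le\log n$ and
$|y_t\cdot\xi_t|\le\sqrt n\log n$ for all $t<T_1$, and we use this without comment.
The identity $\sign(v)=\frac2\pi\int_0^\infty\omega^{-1}\sin(\omega v)\,d\omega$
gives
\begin{align}\label{eq:gfourier}
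g_i(z)=\sqrt{\frac{2n}\pi}\int_0^\infty\frac{\cos(\omega\beta)}{\omega}\,
\sin(\omega z_i)\prod_{j\ne i}\cos(\omega z_j)\,d\omega .
\end{align}

\subsection{The gradient at regular points}

Frequencies above $\Omega$ are removed by the noise of a single step. Put
\begin{align*}
R_1(v)=\int_\Omega^\infty\frac{\sin\omega v}{\omega}\,d\omega,\qquad
R_2(v)=\int_\Omega^\infty\frac{\cos\omega v}{\omega^2}\,d\omega .
\end{align*}

\begin{lemma}\label{lem:tail}
Fix $z^\circ\in\bR^n$, $p\in\{1,2\}$ and a function $u$ with $\|u\|\le1$. Let
$z=z^\circ+\nu\xi$ with $\xi\sim\cN(0,I_n)$. Then w.o.p.\
$|\E_x[u(x)R_p(z\cdot x+\beta)]|\le\exp(-n^{1/3})$.
\end{lemma}

\begin{proof}
The second moment of this quantity is
\begin{align*}
\E_{x,x'}\Big[u(x)u(x')\,
\E_\xi\big[R_p(z\cdot x+\beta)R_p(z\cdot x'+\beta)\big]\Big].
\end{align*}
The integrals defining $R_p$, and their truncations, are bounded by an absolute
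constant. The pairs with $|x\cdot x'|>n/2$ have probability at most $2e^{-n/8}$, so
by Cauchy--Schwarz they contribute $O(e^{-n/16})$. For the other pairs,
$|\omega x\pm\omega'x'|^2\ge n(\omega^2+\omega'^2)/2$. Hence the $\xi$-expectation
of the product of the two sines, or of the two cosines, is at most
$\exp(-\nu^2n(\omega^2+\omega'^2)/4)$ in absolute value. Since
$\nu^2n\Omega^2=Ln^{0.6}$, integration over $\omega,\omega'\ge\Omega$ shows that
the second moment is $O(e^{-\sqrt n})$. Markov's inequality finishes the proof.
\end{proof}

\begin{definition}
A vector $z$ is \emph{regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] $|\mu_2(z)-1|\le0.01$, $\mu_4(z)\le4$ and $\max_i|z_i|\le\log n$.
\item[(R2)] For every $s\in[1/\Omega,\sqrt{L/n}]$ there are at least $n/20$
disjoint pairs $\{i,j\}$ with $s/100\le|z_i-z_j|\le s$.
\item[(R3)] $|\E_x[x_iR_1(z\cdot x+\beta)]|\le\exp(-n^{1/3})$ for every $i$.
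\end{enumerate}
\end{definition}

Apply (R2) with $s=\min(1/\omega,\sqrt{L/n})$, and use
$\sin^2a+\sin^2b\ge\frac12\sin^2(a-b)$ on each pair. This gives
\begin{align}\label{eq:spread}
\sum_i\sin^2(\omega z_i+u)\ge c\min(n,\omega^2L)\qquad
\text{for all }\omega\in[1/4,\Omega],\ u\in\bR,
\end{align}
where $c$ does not depend on $C_0$.

\begin{lemma}\label{lem:expand}
If $C_0$ is large enough, every regular $z$ satisfies
\begin{align*}
g(z)=y+\frac1n\Big(\frac{y^3}3-\frac{\mu_4(y)\,y}4\Big)+\tO(n^{-2}).
\end{align*}
\end{lemma}

\begin{proof}
We split the integral~\eqref{eq:gfourier} and use $|\cos a|\le\exp(-\frac12\sin^2a)$.
The range $\omega\ge\Omega$ is negligible by (R3). By~\eqref{eq:spread}, the range
$[1/4,\Omega]$ contributes $O(\sqrt n\,e^{-cL}\log n)$, which is at most $n^{-2}$
for large $C_0$. For $\omega\le1/4$, the inequality $\sin^2a\ge a^2-a^4/3$ and (R1)
give $\sum_j\sin^2(\omega z_j)\ge n\omega^2/2$. So the range
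$[n^{-1/2}\log n,1/4]$ is negligible. On the remaining range the integrand equals
\begin{align*}
e^{-n\rho^2\omega^2/2}\Big(z_i+\frac{\omega^2z_i^3}3
-\frac{n\mu_4(z)\,\omega^4z_i}{12}+\tO(n^{-2})\Big),
\end{align*}
by Taylor expansion of $\tan(\omega z_i)$ and of $\sum_j\log\cos(\omega z_j)$.
Finally, $\sqrt{2n/\pi}\int_0^\infty\omega^le^{-n\rho^2\omega^2/2}d\omega$ equals
$1/\rho$, $1/(n\rho^3)$ and $3/(n^2\rho^5)$ for $l=0,2,4$.
\end{proof}

\subsection{Two consecutive steps}

By standard concentration, $z_0$ has the following properties w.o.p.:
\begin{equation}\label{eq:init}
\begin{gathered}
\rho_0=1+\tO(n^{-1/2}),\qquad\mu_4(z_0)\le3.5,\qquad
\max_i|z_{0,i}|\le\tfrac12\log n,\\
\text{every interval }I\subset[-1,1]\text{ with }|I|\ge n^{-0.95}
\text{ contains at least }n|I|/5\text{ coordinates.}
\end{gathered}
\end{equation}
It also satisfies (R3) w.o.p., by Lemma~\ref{lem:tail}, because it is the sum of
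$\nu\xi$ and an independent Gaussian. From now on we condition on such a $z_0$.
Define $\kappa$, $\bar\nu>0$ and iid standard Gaussian vectors $\zeta_k$ by
\begin{align*}
\kappa=\frac{h^2}{3n\rho_0^3(\rho_0+h)},\qquad
\bar\nu\zeta_k=\nu\Big(\frac{\rho_0}{\rho_0+h}\,\xi_{2k}+\xi_{2k+1}\Big).
\end{align*}
For admissible $h$ we have
\begin{align}\label{eq:scales}
\kappa=\Theta(n^{-1.2}),\qquad J\kappa=\Theta(\log^3n),\qquad
v:=\frac{\bar\nu^2}\kappa\in\Big[(1.5-o(1))\frac Ln,\ (6+o(1))\frac Ln\Big].
\end{align}

\begin{lemma}\label{lem:two}
W.o.p.\ the following holds for every $k<J$ such that $z_0,\dots,z_{2k+1}$ are
regular. We have $\rho_{2k+2}=\rho_0+\tO(n^{-0.9})$ and
\begin{align}\label{eq:two}
z_{2k+2}=z_{2k}+\kappa\big(\lambda z_{2k}-z_{2k}^3\big)+\bar\nu\zeta_k
+\kappa\,\tO(n^{-0.9}),
\end{align}
for a scalar $\lambda=\mu_4(z_{2k})/\mu_2(z_{2k})+\tO(n^{-1/2})$. In particular,
$0.98\le\lambda\le5$.
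\end{lemma}

\begin{proof}
Write $z,z',z''$ for the three iterates and $\xi,\xi'$ for the two noise vectors.
By Lemma~\ref{lem:expand}, $z'=(\rho+h)y+d$ with
\begin{align*}
d=\frac hn\Big(\frac{y^3}3-\frac{\mu_4(y)\,y}4\Big)+\nu\xi+\tO(n^{-2.1})
=\tO(n^{-1.1}).
\end{align*}
Let $\eta=y\cdot\xi/n$, so that
$y\cdot d/n=h\mu_4(y)/(12n)+\nu\eta+\tO(n^{-2.1})$. Expanding to first order in
$d$,
\begin{align}
\rho'&=\rho+h+\frac{h\mu_4(y)}{12n}+\nu\eta+\tO(n^{-2.1}),\label{eq:rho}\\
y'-y&=\frac1{\rho+h}\Big(\frac h{3n}\big(y^3-\mu_4(y)y\big)+\nu\xi-\nu\eta y\Big)
+\tO(n^{-2.1}).\label{eq:y}
\end{align}
In particular $y'-y=\tO(n^{-1.1})$. Add~\eqref{eq:rho} to its analogue for the
second step, in which $h$ is replaced by $-h$. This gives
$\rho''=\rho+\nu(\eta+\eta')+\tO(n^{-2.1})$. The variables $\eta$ of different
steps are iid $\cN(0,1/n)$. Summing over at most $J=\tO(n^{1.2})$ double steps
proves the claim on $\rho$.

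Lemma~\ref{lem:expand} also gives $g(z)-g(z')=y-y'+\tO(n^{-2})$. Since
$z''-z=h(g(z)-g(z'))+\nu(\xi+\xi')$, we obtain from~\eqref{eq:y} that
\begin{align*}
z''-z=\frac{h^2\big(\mu_4(y)y-y^3\big)}{3n(\rho+h)}+\frac{h\nu\eta}{\rho+h}\,y
+\nu\Big(\frac\rho{\rho+h}\,\xi+\xi'\Big)+\tO(n^{-2.1}).
\end{align*}
Here $\mu_4(y)y-y^3=\rho^{-3}(\mu_4(z)z/\mu_2(z)-z^3)$. The second term is $z$
times a scalar of size $\kappa\,\tO(n^{-1/2})$, and we absorb it into $\lambda$.
Replacing $\rho$ by $\rho_0$ in the coefficients costs $\tO(n^{-2.1})$, which is
$\kappa\,\tO(n^{-0.9})$. The range of $\lambda$ follows from (R1) and
$\mu_4\ge\mu_2^2$.
\end{proof}

It is convenient to subtract the noise. Let
$\tilde z_k=z_{2k}-\bar\nu\sum_{j<k}\zeta_j$. By~\eqref{eq:scales}, w.o.p.\
$\tilde z_k-z_{2k}=\tO(n^{-1/2})$ for all $k\le J$. So~\eqref{eq:two} implies
\begin{align}\label{eq:ode}
\tilde z_{k+1}=\tilde z_k+\kappa\big(\tilde\lambda\tilde z_k-\tilde z_k^3\big)
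+\kappa\,\tO(n^{-1/2}),\qquad
\tilde\lambda=\mu_4(\tilde z_k)/\mu_2(\tilde z_k).
\end{align}
The map $u\mapsto u+\kappa(\tilde\lambda u-u^3)$ is odd and increasing on
$|u|\le2\log n$.

\subsection{The iterates stay regular}

\begin{lemma}\label{lem:regular}
W.o.p., $z_t$ is regular for every $t\le T_1$.
\end{lemma}

\begin{proof}
We argue by induction, outside a union of polynomially many events of negligible
probability. Suppose that all iterates before time $t$ are regular, and let
$t'=2\lfloor t/2\rfloor$. Lemma~\ref{lem:two} applies up to time $t'$. If $t$ is
odd, Lemma~\ref{lem:expand} gives
\begin{align}\label{eq:odd}
z_t=(1+h/\rho_{t'})\,z_{t'}+\tO(n^{-1.1}).
\end{align}
Condition (R3) follows from Lemma~\ref{lem:tail}, applied to the noise of the last
step.

\emph{Condition (R1).} The second moment is controlled by Lemma~\ref{lem:two}.
Since $\tilde\lambda\le\max_i\tilde z_{k,i}^2$, one step of~\eqref{eq:ode}
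increases $\max_i|\tilde z_{k,i}|$ by at most $\kappa\,\tO(n^{-1/2})$. It changes
$\mu_4$ by $4\kappa(\mu_4^2/\mu_2-\mu_6)+\kappa\,\tO(n^{-1/2})$, and
$\mu_4^2\le\mu_2\mu_6$ by Cauchy--Schwarz. So both quantities increase by at most
$\tO(n^{-1/2})$ in total. Now (R1) follows from~\eqref{eq:init}
and~\eqref{eq:odd}.

\emph{Condition (R2).} Given $s$, let $k=\lfloor(s/30\bar\nu)^2\rfloor$ and
$r=\bar\nu\sqrt k$. There are polynomially many possible values of $k$. We have
$r=(1+o(1))s/30\ge n^{-0.9}/31$, and $k\kappa\le10^{-3}$ by~\eqref{eq:scales}.
Consider the time window from $t_0=\max(0,t'-2k)$ to $t'$.

Take two coordinates that lie in $[-2,2]$ at time $t_0$. By~\eqref{eq:two} they
stay in $[-3,3]$ at the even times of the window. Let $d_l$ be their difference
after $l$ double steps. Let $X_l$ be the difference of their accumulated noises,
which is a Gaussian random walk with step variance $2\bar\nu^2$. The function
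$\lambda u-u^3$ is $30$-Lipschitz on $[-3,3]$. The error terms of~\eqref{eq:two}
add up to $k\kappa\,\tO(n^{-0.9})=o(r)$, because $r=\sqrt{k\kappa v}$. Hence,
throughout the window,
\begin{align}\label{eq:pair}
|d_l-d_0-X_l|\le0.03\max_{l'<l}|d_{l'}|+o(r).
\end{align}

Suppose first that $t'\ge2k$. At time $t_0$, at least $n/2$ coordinates lie in
$[-2,2]$. Sort them and pair up neighbors. The gaps sum to at most $4$, so at least
$n/5$ of these disjoint pairs have $|d_0|\le100/n=o(r)$. Call such a pair
\emph{good} if $|X_k|\ge r$ and $\max_{l\le k}|X_l|\le10r$. Since
$X_k\sim\cN(0,2r^2)$, Kolmogorov's inequality shows that this has probability at
least $0.45$.

Suppose next that $t'<2k$, so that $t_0=0$. Divide $[-1,1]$ into bins of length
$r$, and match bins whose positions differ by six. By~\eqref{eq:init} this yields
at least $n/6$ disjoint pairs with $5r\le|d_0|\le7r$. Call such a pair \emph{good}
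if $|X_l|\le3r$ throughout the window. This has probability at least $7/9$.

In both cases the pairs are chosen at time $t_0$ and are good independently of each
other. So w.o.p.\ at least $n/20$ of them are good. By~\eqref{eq:pair}
and~\eqref{eq:odd}, the distance within a good pair at time $t$ lies in
$[r/2,11r]\subset[s/100,s]$.
\end{proof}

\subsection{Convergence to a sign vector}

By Lemma~\ref{lem:regular}, w.o.p.\ \eqref{eq:two} and~\eqref{eq:ode} hold for all
$k<J$. Split the $J$ double steps into three equal periods.

\paragraph{First period: the coordinates leave zero.}
Fix a coordinate and denote its value at an even time by $u$. Let
$V(u)=\log(u^2+4v)$. While $|u|\le1/2$, the increment of $u$ is
$\kappa\lambda'u+\bar\nu\zeta+\kappa\,\tO(n^{-0.9})$, where $0.7\le\lambda'\le5$
and $\zeta$ is the corresponding coordinate of $\zeta_k$. We have
$|V^{(l)}(u)|=O((u^2+4v)^{-l/2})$ for $l=1,2,3$, and $\bar\nu^2=\kappa v$. By
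Taylor's formula, the increment of $V$ is at least
\begin{align*}
\kappa\Big(\frac{1.4u^2+v}{u^2+4v}-\frac{2vu^2}{(u^2+4v)^2}-o(1)\Big)
+V'(u)\bar\nu\zeta+\frac12V''(u)\bar\nu^2(\zeta^2-1).
\end{align*}
The bracket is at least $(0.9u^2+v)/(u^2+4v)-o(1)\ge1/5$. The last two terms are
martingale differences, with coefficients $O(\sqrt\kappa)$ and $O(\kappa)$. W.o.p.\
their sum over the period is $O(\sqrt{J\kappa}\log n)=O(\log^{2.5}n)$. So if
$|u|\le1/2$ held during the whole period, $V$ would increase by at least
$c\log^3n$. This is impossible, since $V$ varies by $O(\log n)$ on $[-1,1]$.

Thus w.o.p.\ every coordinate exceeds $1/2$ in absolute value at some time in the
first period. From then on $|\tilde z_{k,i}|\ge0.4$, because the increasing map
in~\eqref{eq:ode} sends $0.4$ to at least $0.4+0.3\kappa$.

\paragraph{Second period: the absolute values become equal.}
Let $u_+$ and $u_-\ge0.4$ be the largest and the smallest of the
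$|\tilde z_{k,i}|$. By~\eqref{eq:ode}, one double step changes $\log(u_+/u_-)$ by
at most
\begin{align*}
-\kappa(u_+^2-u_-^2)+\kappa\,\tO(n^{-1/2})
\le-0.3\,\kappa\log(u_+/u_-)+\kappa\,\tO(n^{-1/2}).
\end{align*}
Hence $\log(u_+/u_-)=\tO(n^{-1/2})$ from the end of the second period on. Since
$\rho_{2k}=1+\tO(n^{-1/2})$, we get $|z_{2k,i}|=1+\tO(n^{-1/2})$ for all $i$
throughout the third period. Each step moves a coordinate by $o(1)$, so the signs
no longer change.

\paragraph{Third period: the size of the fluctuations.}
Flip coordinates according to their signs at the start of the period, so that all
are positive. The later $\zeta_k$ remain iid standard Gaussian. Let $P$ be the
orthogonal projection on $\one^\perp$. Now $\lambda=1+\tO(n^{-1/2})$, and the
coordinates lie in an interval of length $\tO(n^{-1/2})$ on which
$\lambda u-u^3$ has slope $-2+\tO(n^{-1/2})$. So~\eqref{eq:two} gives
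\begin{align*}
Pz_{2k+2}=(1-2\kappa)Pz_{2k}+\bar\nu P\zeta_k+\kappa\,\tO(n^{-0.9}).
\end{align*}
Iterating, $Pz_{T_1}=PY+\tO(n^{-0.9})$, where $Y$ has iid centered Gaussian
coordinates of variance $(1+o(1))v/4$. Therefore w.o.p.\
$|Pz_{T_1}|^2=(1+o(1))nv/4$, which lies between $(3/8-o(1))L$ and $(3/2+o(1))L$.
Let $\bar z$ be the mean of the coordinates and $e=Pz_{T_1}/\bar z$.
Proposition~\ref{prop:flat} follows. \hfill\qedsymbol

\section{Proof of Proposition~\ref{prop:spectrum}}\label{app:spectrum}

Let $z=z_{T_1}$, and let $K_k=\binom nk^{-1/2}\sum_{|S|=k}M_S$. This function has
norm one and depends only on $\Sigma(x):=\sum_ix_i$. Flipping input coordinates
does not change Fourier weights, so we flip them according to the signs of
$z_{T_1-1}$. W.o.p.\ we are then in the following situation.
\begin{itemize}
\item $z=\bar z(\one+e)$, as in Proposition~\ref{prop:flat}.
\item The bound~\eqref{eq:spread} holds. Indeed, the two coordinates of a pair in
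(R2) had the same sign, so (R2) survives the flip.
\item The conclusion of Lemma~\ref{lem:tail} holds for $p=2$ and each $u=K_k$.
Indeed, the flip is determined before the last noise vector is drawn.
\end{itemize}
The rest of the proof is deterministic. Clearly $\|\phi\|\le2$. Dividing $z$ and
$\beta$ by $\bar z$ changes all constants and frequency ranges by a factor
$1+o(1)$, so we assume $z=\one+e$. Write $\delta=|e|$ and
$\Phi(x)=\ReLU(z\cdot x+\beta)$.

The function $\ReLU(z\cdot x)=\frac12z\cdot x+\frac12|z\cdot x|$ has mean at least
$z_1/2$, and its part of degree one is $\frac12z\cdot x$. It differs from $\Phi$ by
at most $|\beta|$. This settles $k=0$ and $k=1$.

Fix $k\ge2$. We use $W^k(\Phi)\ge\langle K_k,\Phi\rangle^2$. Define real functions
$\alpha$ and $\alpha_0$ by
\begin{align*}
\E_x\big[K_k\,e^{\ii\omega z\cdot x}\big]=\ii^k\alpha(\omega),\qquad
\E_x\big[K_k\,e^{\ii\omega\Sigma}\big]=\ii^k\alpha_0(\omega).
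\end{align*}
Explicitly, $\alpha_0(\omega)=\binom nk^{1/2}\sin^k\omega\,\cos^{n-k}\omega$. Put
$p=2$ and $\chi(\omega)=\cos\omega\beta$ if $k$ is even. Put $p=1$ and
$\chi(\omega)=\sin(\omega\beta)/(\omega\beta)$ if $k$ is odd. From
$|v|=\frac2\pi\int_0^\infty\omega^{-2}(1-\cos\omega v)\,d\omega$ we get
\begin{align}\label{eq:I}
|\langle K_k,\Phi\rangle|=\frac{|\beta|^{2-p}}\pi\,|I|,\qquad
I:=\int_0^\infty\omega^{-p}\chi(\omega)\alpha(\omega)\,d\omega .
\end{align}
Here $|\chi|\le1$ and $\chi=1+O(\omega^2n^{-6})$. Define $\omega_k\in(0,\pi/2]$ by
$\sin^2\omega_k=k/n$, and set
\begin{align*}
q=e^{-\delta^2\omega_k^2/2}\ge n^{-\pi^2C_0/4},\qquad
\Gamma(\omega)=\omega^{-p}e^{-\delta^2\omega^2/2},\qquad
I_0=\int_0^\infty\Gamma(\omega)\alpha_0(\omega)\,d\omega .
\end{align*}

\begin{lemma}\label{lem:compare}
$|I-I_0|=q\cdot\tO(n^{-1.2})$.
\end{lemma}

\begin{lemma}\label{lem:mainterm}
$I_0\ge c\,q/n$.
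\end{lemma}

Together with~\eqref{eq:I}, these lemmas give $W^k(\Phi)\ge c\,\beta^2q^2/n^2$,
uniformly in $k$. This proves Proposition~\ref{prop:spectrum}.

\subsection{Proof of Lemma~\ref{lem:compare}}

For every possible value $s$ of $\Sigma$ we have
$\one\{\Sigma=s\}=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\ii u(\Sigma-s)}du$.

\paragraph{Frequencies above $\log n$.}
Their contribution to $I_0$ is negligible. So is the contribution of
$[\Omega,\infty)$ to $I$, by Lemma~\ref{lem:tail}. For
$\log n\le\omega\le\Omega$, \eqref{eq:spread} gives
\begin{align*}
\big|\E_x[e^{\ii\omega z\cdot x}\one\{\Sigma=s\}]\big|
\le\max_u\prod_i|\cos(\omega z_i+u)|\le e^{-c\log^3n}.
\end{align*}
The left-hand side is also at most $\pr(\Sigma=s)$. Since $K_k$ is a function of
$\Sigma$,
\begin{align*}
\alpha(\omega)^2\le\sum_s
\frac{|\E_x[e^{\ii\omega z\cdot x}\one\{\Sigma=s\}]|^2}{\pr(\Sigma=s)}
\le(n+1)e^{-c\log^3n}.
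\end{align*}
So this range contributes a negligible amount as well.

\paragraph{A pointwise comparison below $\log n$.}
Let $\omega\le\log n$ and $\psi(s)=\E_x[\exp(\ii\omega\,e\cdot x)\mid\Sigma=s]$.
Suppose that $|s|\le\sqrt n\log n$. The conditional law of $x$ is unchanged if the
bits are drawn iid with mean $s/n$. Under this law, the event $\Sigma=s$ has
probability $\pi_s\ge c/\sqrt n$, and a bit has characteristic function
$\varphi(u)=\cos u+\ii(s/n)\sin u$. Thus
\begin{align*}
\pi_s\,\psi(s)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-\ii us}
\prod_i\varphi(u+\omega e_i)\,du .
\end{align*}
Since $\sum_ie_i=0$, the product has modulus at most
$\exp(-c\sum_i(u+\omega e_i)^2)\le e^{-cnu^2}$. So the range
$|u|\ge n^{-1/2}\log n$ is negligible. At arguments of size $\tO(n^{-1/2})$ we have
$(\log\varphi)''=-1-(\varphi'/\varphi)^2=-1+\tO(1/n)$. Hence, on the remaining
range,
\begin{align*}
\prod_i\varphi(u+\omega e_i)
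=\varphi(u)^n\,e^{-\delta^2\omega^2/2}\big(1+\tO(\omega^2/n)\big).
\end{align*}
As $\int_{-\pi/2}^{\pi/2}|\varphi|^n=O(n^{-1/2})$, we obtain
$\psi(s)=e^{-\delta^2\omega^2/2}(1+\tO(\omega^2/n))$ up to a negligible additive
error. Now $\ii^k\alpha(\omega)=\E_x[K_ke^{\ii\omega\Sigma}\psi(\Sigma)]$, and the
event $|\Sigma|>\sqrt n\log n$ has negligible probability. By Cauchy--Schwarz,
\begin{align}\label{eq:pointwise}
\big|\chi(\omega)\alpha(\omega)-e^{-\delta^2\omega^2/2}\alpha_0(\omega)\big|
\le e^{-\delta^2\omega^2/2}\,\tO(\omega^2/n)+\text{negligible}.
\end{align}

\paragraph{Localization.}
Let $U$ be the set of $\omega\in[0,\log n]$ within distance $n^{-0.2}$ of
$\pi\mathbb Z\pm\omega_k$. We have
$\alpha(\omega)^2\le W^k(e^{\ii\omega z\cdot x})$. The right-hand side is the
probability that independent Bernoulli variables with means $\sin^2(\omega z_i)$
sum to $k$. For $\omega\le\log n$, the expectation of this sum is
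$n\sin^2\omega+\tO(\sqrt n)$. If also $\omega\notin U$, then
\begin{align*}
|n\sin^2\omega-k|=n\,|\sin(\omega-\omega_k)\sin(\omega+\omega_k)|\ge cn^{0.6}.
\end{align*}
So $\alpha(\omega)$ is negligible there, by Hoeffding's inequality. The same
argument applies to $\alpha_0(\omega)$.

On $U$ we have $\omega\ge\omega_k-n^{-0.2}$, so $e^{-\delta^2\omega^2/2}\le2q$. The
measure of $U$ is $\tO(n^{-0.2})$. Integrating the first term
of~\eqref{eq:pointwise} against $\omega^{-p}$ over $U$ therefore gives
$q\cdot\tO(n^{-1.2})$.

The negligible errors remain negligible after integration, despite the singularity
of $\omega^{-p}$. Indeed, $K_k$ is orthogonal to affine functions, so
$|\alpha|+|\alpha_0|=O(n\omega^2)$, and
$\int_0^\infty\omega^{-2}\min(n\omega^2,\eta)\,d\omega=2\sqrt{n\eta}$. Since $q$ is
noticeable, the lemma follows. \hfill\qedsymbol

\subsection{Proof of Lemma~\ref{lem:mainterm}}

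Since $|\alpha_0|\le1$ and $\delta^2\ge L/3\ge\log n$, the range $\omega\ge\pi$
contributes $O(e^{-\pi^2\delta^2/2})=O(q/n^2)$. For $\omega\in(0,\pi/2]$ we have
$\alpha_0(\omega)\ge0$ and $\alpha_0(\pi-\omega)=\pm\alpha_0(\omega)$. Moreover,
\begin{align*}
\Gamma(\omega)-\Gamma(\pi-\omega)
\ge\Gamma(\omega)\Big(1-\frac\omega{\pi-\omega}\Big)
\ge\frac2\pi\,\Gamma(\omega)\cos\omega .
\end{align*}
Also $\Gamma(\omega)\ge cq$ for $\omega\le\omega_k$. Let
$b(r)=\binom nkr^k(1-r)^{n-k}$. Substituting $r=\sin^2\omega$,
\begin{align}\label{eq:fold}
\int_0^\pi\Gamma\alpha_0\,d\omega
\ge cq\int_0^{\omega_k}\alpha_0(\omega)\cos\omega\,d\omega
\ge\frac{cq}2\int_0^{k/n}\sqrt{b(r)}\,dr .
\end{align}
Put $d=\sqrt{1+k(n-k)/n}$, so that $1\le d\le k$. By Stirling's formula,
$b(k/n)\ge c/d$. Let $r=(k-\Delta)/n$ with $0<\Delta\le d/2$. Bounding the relative
entropy of two Bernoulli laws by their $\chi^2$-divergence,
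\begin{align*}
\log\frac{b(k/n)}{b(r)}\le\frac{\Delta^2}{nr(1-r)}
\le\frac{2n\Delta^2}{k(n-k+\Delta)}\le2 .
\end{align*}
For the last step, use $d^2\le3k(n-k)/n$ if $k<n$, and $\Delta\le1/2$ if $k=n$. So
$b(r)\ge c/d$ on an interval of length $d/(2n)$, and the last integral
in~\eqref{eq:fold} is at least $c/n$. \hfill\qedsymbol

\section{Proofs of Theorem~\ref{thm:lower} and of the Corollaries}\label{app:cor}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\pi$ be a uniformly random signed permutation. The computation that
gave~\eqref{eq:eigen} shows that, for every function $u$,
\begin{align}\label{eq:orbit}
\E_\pi\langle f\circ\pi,u\rangle^2=\sum_k\frac{W^k(f)W^k(u)}{\binom nk}
\le\cC(f)\|u\|^2 .
\end{align}
Signed permutations of the columns of $\bW$ preserve the laws of the initialization
and of the noise. They also commute with clipping and with the learning rates.
Hence the expected correlation between output and target is the same for all the
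targets $f\circ\pi$.

For a label $y\in\{\pm1\}$, write the clipped gradient as
$G_0(x,\theta)+yG_1(x,\theta)$. The coordinates of $G_1$ are bounded by $A$.
Following~\cite{AS20}, consider the reference process that uses only $G_0$. It does
not depend on $\pi$. By~\eqref{eq:orbit}, its output has expected correlation at
most $\sqrt{\cC(f)}$ in absolute value with $f\circ\pi$.

By the chain rule, the relative entropy of the reference process with respect to
the process trained on $f\circ\pi$ is at most
\begin{align*}
\frac1{2\tau^2}\sum_{t<T}\E\big|\E_x[(f\circ\pi)(x)\,G_1(x,\theta^t)]\big|^2,
\end{align*}
where $\theta^t$ follows the reference process. By~\eqref{eq:orbit}, the average of
this over $\pi$ is at most $TEA^2\cC(f)/(2\tau^2)$. By Pinsker's inequality, the
average total variation distance is at most $A\sqrt{TE\,\cC(f)}/(2\tau)$.
Correlations lie in $[-1,1]$, so the theorem follows. \hfill\qedsymbol

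\subsection{Proof of Corollary~\ref{cor:cost}}

Write $\cC=\cC(f)$. By Theorem~\ref{thm:lower}, a learner of size $s$ has advantage
at most $\min(1,2s^3\sqrt\cC)$. Hence $\Cost(f)^6\ge1/(4\cC)$. Also
$\Cost(f)\ge n$, and the lower bound follows.

For the upper bound, note that $\cC\ge2^{-n}$, because $\sum_kW^k(f)=1$. A degree
$k$ that attains the maximum in~\eqref{eq:C} has $\binom nk\le1/\cC$ and
$W^k(f)\ge\cC$. Apply Theorem~\ref{thm:main} with $D=1/\cC$ and $\eps=\cC/n$. The
learner has size $(n/\cC)^{O(1)}$.

Let $u$ be the trained network clipped to $[-1,1]$. With probability $1-\eps$ we
have $\|f-u\|^2\le1-\cC+\eps$, and so $\langle f,u\rangle\ge(\cC-\eps)/2$. Hence
$\E\langle f,u\rangle\ge\cC/3$. Since
$u=\frac12\int_{-1}^1\sign(\NN-\vartheta)\,d\vartheta$, some fixed threshold
$\vartheta$ gives advantage at least $\cC/3$.

It follows that $(f_n)$ is weakly learnable exactly when $\cC(f_n)$ is noticeable.
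If $\cC(f_n)$ is noticeable, the maximizing degree $j$ has noticeable weight and
$\binom nj=n^{O(1)}$, so $\min(j,n-j)$ is bounded. Conversely,
$\cC(f_n)\ge(W^{\le k}(f_n)+W^{\ge n-k}(f_n))/((2k+2)n^k)$. \hfill\qedsymbol

\subsection{Proof of Corollary~\ref{cor:inal}}

We use the following result of~\cite{ACHM22} (Proposition~1 and Corollary~2 there,
applied to ReLU): if $\INAL(f_n,\ReLU)$ is negligible, then $W^{\le k}(f_n)$ is
negligible for every fixed $k$. Part i) follows from this and
Corollary~\ref{cor:cost}.

For ii), fix $k$ and take $n$ so large that $N-n\ge k$. Every degree $j$ with
$k<j\le n$ has $\binom Nj\ge\binom Nk$, and the extension has no weight above
degree $n$. So its value of $\cC$ is at most $W^{\le k}(f_n)+1/\binom Nk$. As $k$
is arbitrary, this value is negligible, and Theorem~\ref{thm:lower} applies.

For iii), the integral formula for $|v|$ gives, for $n\ge2$,
\begin{align*}
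\big|\E_x[M_{[n]}(x)\ReLU(w\cdot x+b)]\big|
\le\frac1\pi\int_0^\infty\omega^{-2}\prod_i|\sin\omega w_i|\,d\omega .
\end{align*}
We have $\E\sin^2(\omega w_i)\le\min(1/2,\omega^2/n)$. By Minkowski's inequality,
the right-hand side has root mean square at most
\begin{align*}
\frac1\pi\int_0^\infty\omega^{-2}\min(1/2,\omega^2/n)^{n/2}\,d\omega\le2^{-n/2}.
\end{align*}
Thus $\INAL(M_{[n]},\ReLU)\le2^{-n}$. The $(n+r)$-extension has all its weight at
degree $n$. So Theorem~\ref{thm:main} in dimension $n+r$, with $D=\binom{n+r}r$,
learns it to error $\eps$. \hfill\qedsymbol

\end{document}
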